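\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\Ps}{\mathcal{P}_s}
\newcommand{\SF}{S_{\mathcal{F}}}

\begin{document}

\title{\bf Semi-functional partial linear regression with measurement error: When a known error variance is not enough for the root-$n$ rate}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study the slope of a scalar covariate, observed with additive error, in a partial linear model whose other component is an $\alpha$-H\"older function ($\alpha\le1$) of a curve with small-ball probabilities of order $h^\tau$. The covariate is an $\alpha$-H\"older function of the curve plus an independent residual, and the regression error is only conditionally centred. The laws of the residual and of the measurement error lie in small neighbourhoods of light-tailed laws $F$ and $G$, where $F$ is not normal and $G$ has infinite support. From error-free data the slope can then be estimated at rate $n^{-1/2}$ for every $\tau$. We show that measurement error can destroy this rate. Suppose that the moment generating function of $F$ has no complex zero, as for a Poisson law. With known error variance and $\tau>4\alpha$, the minimax rate is $n^{-4\alpha/(4\alpha+\tau)}$. With $q$ known error moments and a nonzero $q$th cumulant of $F$, the root-$n$ rate is attainable exactly when $\tau\le2q\alpha$. Above this threshold, second measurements restore it only if they cover a positive fraction of the sample. The condition on zeros is necessary: if there is a zero, the root-$n$ rate is attainable for every distribution of the curves.
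\end{abstract}

\section{Introduction}

Regression on a curve is hard when only smoothness is assumed, because few curves of a sample lie close to any given one. Partial linear models are attractive in this situation: one hopes to estimate the linear part at the parametric rate even though the rest is estimated slowly. This paper asks whether that hope survives measurement error in the linear part.

With one scalar covariate $X$, the Semi-Functional Partial Linear (SFPL) model of \citet{av06} is
\begin{equation}\label{model}
Y=X\beta+m(\X)+\varepsilon,\qquad \E(\varepsilon\mid X,\X)=0,
\end{equation}
where the curve $\X$ belongs to a semi-metric space $(\mathcal F,d)$. We write $X=g(\X)+\eta$ with $g(\X)=\E(X\mid\X)$. In the version with measurement error (SFPLME), $X$ is seen only through
\begin{equation}\label{me}
W=X+U,
\end{equation}
where $U$ is centred and independent of $(X,\X,Y)$.

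When the variance of $U$ is known, the correction for attenuation gives asymptotically normal estimators of $\beta$. This was shown by \citet{lhc99} for scalar $\X$, by \citet{zzz20} for curves and kernel smoothing, and by \citet{nav24} for curves and $k$NN smoothing. The last authors observe that, in their theorem, the error alters the limiting variance and leaves the rate unchanged (their Remark 4.2). They treat replicated measurements as a substitute for a known variance (their Remark 4.3). Their theorem covers a narrow range of designs. If $m$ and $g$ are $\alpha$-H\"older and balls of radius $h$ have probability of order $h^\tau$, it requires $k/\sqrt n\to\infty$ and $\sqrt n(k/n)^{\alpha/\tau}\to0$, hence $\tau<\alpha$.

More is known without measurement error. For $\tau>4\alpha$, the rate $n^{-4\alpha/(4\alpha+\tau)}$ appears in lower bounds for related Euclidean problems, namely the expected conditional covariance \citep{rtlv09} and the residual variance \citep{sgwh20}. On the other hand, \citet{msz18} and \citet{jms25} showed that the bias behind this rate can be reduced when $\eta$ is independent of $\X$ and not normal. The cumulant estimators of \citet{jms25} reduce it to any order.

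Our aim is to find how far the conclusion of \citet{nav24} extends. We take $\alpha\le1$ and $\eta$ independent of $\X$, and we let the laws of $\eta$ and $U$ vary in small neighbourhoods of light-tailed laws $F$ and $G$ (see Section \ref{assum}). The first $q\ge2$ moments of $U$ are known, and $n_1$ of the $n$ units are measured twice. The usual setting is $q=2$, $n_1=0$. We prove that, if the moment generating function of $F$ has no complex zero, no estimator converges uniformly faster than
\begin{equation}\label{rate}
\rho_n=(n^{\gamma}+n_1)^{-1/2},\qquad \gamma=\min\Big\{1,\frac{4q\alpha}{2q\alpha+\tau}\Big\}.
\end{equation}
This rate is attained when $q$ is even and $F$ is a non-normal law with a nonzero $q$th cumulant. On the same class of models, an oracle who sees $X$ attains $n^{-1/2}$ for every $\tau$. The loss is therefore caused by the measurement error, and $n$ single measurements are worth only $n^\gamma$ replicated ones. If the moment generating function has a zero, there is no loss of rate.

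The lower bound is the main contribution, so we compare it with the closest work. The bounds of \citet{rtlv09} and \citet{sgwh20}, and that of \citet{jms25} for normal $\eta$, concern error-free data. Ours cannot follow from a bound of that kind, since our error-free problem has the parametric rate. The proof uses three older ideas: moving a convolution factor between the covariate and its error \citep{r50}, the condition of \citet{l47} under which a regression stays linear after errors are added, and moment matching in normal mixtures \citep{cl11,sgwh20}. Two further constructions are needed. Lemma \ref{transfer} moves a fractional convolution power of $\eta$, even if that power is not a probability law. Lemma \ref{field} provides random H\"older functions with short-range dependence and exactly the same law at every point of a metric space.

Section \ref{estim} describes the estimators that show the bound to be sharp. Section \ref{assum} lists the assumptions and Section \ref{asymp} states the results. Section \ref{example} works out an example and Section \ref{conclu} discusses what remains open. The proofs are in Appendix \ref{app}.

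\section{The difference-based estimators}\label{estim}

We observe $(W_i,\X_i,Y_i)$ for $n$ iid units. For $i\le n_1$ we also observe $W_i'=X_i+U_i'$. We write $M_V(z)=\E e^{zV}$, for complex $z$, and $\kappa_j(V)$ for the $j$th cumulant of a variable or law $V$.

A \emph{block} is an ordered set of $\ell\in\{2,3\}$ distinct units whose curves are at mutual distances at most $h$. Looking only at the curves, pick disjoint blocks one after another until no more can be formed, and let $n_0$ be their number. Put $(c_1,c_2)=(1,-1)$ if $\ell=2$ and $(c_1,c_2,c_3)=(1,1,-2)$ if $\ell=3$. For a variable $V$ and a block $b=(i_1,\dots,i_\ell)$ let $\widetilde V_b=\sum_l c_lV_{i_l}$, and define
\[
\widehat Q_V(z)=\frac{\sum_b\widetilde V_b\,e^{z\widetilde W_b}}{\sum_b e^{z\widetilde W_b}},
\qquad
\widehat K_j(V)=\frac{\widehat Q_V^{(j-1)}(0)}{\sum_l c_l^{\,j}}\quad(j\ge2).
\]
The derivative is the empirical joint cumulant of $\widetilde V$ and $j-1$ copies of $\widetilde W$. The divisor is nonzero if $\ell=3$ or $j$ is even. We use three estimators, each set to zero when undefined:
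\[
\widehat\beta_{\rm CfA}=\frac{\widehat K_q(Y)}{\widehat K_q(W)-\kappa_q(U)},\qquad
\widehat\beta_{\rm REP}=\frac{\widehat K_j(Y)}{\widehat K_j(W')},\qquad
\widehat\beta_{\rm RES}=\frac1{4\pi i N_R}\oint_{|z|=R}\widehat Q_Y(z)\,dz .
\]
The first is a correction for attenuation of order $q$, with $\ell=2$ for even $q$ and $\ell=3$ for odd $q$. The second uses only the replicated units, with $\ell=3$. The third is a sum of residues, with $\ell=2$. The quantities $h$, $j$, $R$ and $N_R$ are specified in Theorem \ref{upper}.

\begin{remark}
These estimators are assembled from existing devices. Differencing of neighbours is used by \citet{y97} and \citet{sgwh20}, and ratios of cumulants by \citet{g42} and \citet{jms25}. The ratio $\widehat Q_{W'}$ reflects the identity of \citet{k67}. Complex zeros of moment generating functions are used for identification under unknown noise by \citet{gll22}.
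\end{remark}

\section{Technical assumptions}\label{assum}

The space $(\mathcal F,d)$ is separable and $d$ satisfies the triangle inequality. The curve has a fixed law $\mu$ with support $\SF$, and $B(\chi,h)$ denotes a closed ball. We also fix $0<\alpha\le1$, $L\ge1$, an integer $q\ge2$, and two centred laws $F$ and $G$ whose moment generating functions are finite everywhere. The law $F$ is non-degenerate and $G$ has infinite support; for instance, $G$ may be normal.

For $s\ge1$, let $\Ps$ be the set of models (\ref{model})--(\ref{me}) with $\X\sim\mu$ that satisfy the following conditions.

\medskip\noindent
(A1) $\eta$ is independent of $\X$, and $\E(\varepsilon^4\mid\X)\le L$. The errors $U$ and $U'$ are iid, and $(U,U')$ is independent of $(X,\X,Y)$.

\smallskip\noindent
(A2) $|\beta|\le L$. For $f\in\{m,g\}$ and $\chi,\chi'\in\SF$, $|f(\chi)|\le L$ and $|f(\chi)-f(\chi')|\le Ld(\chi,\chi')^\alpha$.

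\smallskip\noindent
(A3) The first $q$ moments of $U$ are those of $G$.

\smallskip\noindent
(A4) $M_\eta$ and $M_U$ exist on the disc $|z|\le s$, where $|M_\eta-M_F|\le1/s$ and $|M_U-M_G|\le1/s$.

\medskip\noindent
The next condition concerns $\mu$ alone and is imposed only where stated.

\smallskip\noindent
(A5) For some $\tau>0$ and $C_0\ge1$, $C_0^{-1}h^\tau\le\mu(B(\chi,h))\le C_0h^\tau$ for all $\chi\in\SF$ and $0<h\le1$.

\medskip
An estimator \emph{attains} the rate $r_n$ on a class $\mathcal P$ if $\widehat\beta-\beta=O_P(r_n)$ uniformly over $\mathcal P$. We call $r_n$ a \emph{lower rate} on $\mathcal P$ if, for some $c>0$,
\[
\liminf_{n\to\infty}\ \inf_{\widehat\beta}\ \sup_{P\in\mathcal P}P\big(|\widehat\beta-\beta|\ge c\,r_n\big)\ge\tfrac14,
\]
the infimum being over all estimators. A lower rate that is attained is the \emph{minimax rate}.

\begin{remark}
The classes $\Ps$ shrink as $s$ grows. A lower rate valid for every $s$ thus holds however precisely the laws of $\eta$ and $U$ are known in the sense of (A4), and with $\mu$ known. It also holds on every larger class, in particular if $\eta$ may depend on $\X$. Condition (A5) is a two-sided form of the case $\phi(h)=h^\tau$ of the small-ball assumption in \citet{nav24}.
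\end{remark}

\section{Asymptotic results}\label{asymp}

Recall $\rho_n$ and $\gamma$ from (\ref{rate}). We begin with the lower bound.

\begin{theorem}\label{lower}
Assume (A5), and assume that $M_F$ has no zero in $\mathbb C$. For every $s\ge1$ and every sequence $0\le n_1\le n$, $\rho_n$ is a lower rate on $\Ps$. If $F$ is infinitely divisible and $n_1=0$, this remains true on the part of $\Ps$ where the law of $\eta$ is a convolution power of $F$.
\end{theorem}

In the upper bounds we put $C_1=4(4C_0)^{1/\tau}$.

\begin{theorem}\label{upper}
Each of the following statements holds on $\Ps$ for all sufficiently large $s$.
\begin{itemize}
\item[(i)] Assume (A5) and $\kappa_q(F)\ne0$. If $q$ is even or $\tau\le2q\alpha$, then $\widehat\beta_{\rm CfA}$ with $h=C_1n^{-\gamma/(2q\alpha)}$ attains $n^{-\gamma/2}$.
\item[(ii)] Assume (A5), and assume that $F$ is not normal. There is $j\ge\max\{2,\tau/(2\alpha)\}$ with $\kappa_j(F)\neq0$. If $n_1\to\infty$, then $\widehat\beta_{\rm REP}$ with this $j$ and $h=C_1n_1^{-1/\tau}$ attains $n_1^{-1/2}$. If $X$ is observed, the same estimator with $W=W'=X$ and $n_1=n$ attains $n^{-1/2}$.
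\item[(iii)] Let $\mu$ be arbitrary, and assume that $M_F$ has a zero. Choose $R$ so that $M_FM_G\ne0$ on $|z|=R$ and $M_F$ has $N_R\ge1$ zeros in $|z|<R$, counted with multiplicity. Then $\widehat\beta_{\rm RES}$ with $h=(8LR)^{-1/\alpha}$ attains $n^{-1/2}$.
\end{itemize}
\end{theorem}

\begin{corollary}\label{cor}
\leavevmode
\begin{itemize}
\item[(i)] Assume (A5). Let $F$ be non-normal with $M_F$ free of zeros, and let $q$ be even with $\kappa_q(F)\neq0$. For all large $s$, the minimax rate on $\Ps$ is $\rho_n$, whereas $n^{-1/2}$ is attained if $X$ is observed.
\item[(ii)] Assume (A5), $\kappa_q(F)\ne0$ and $n_1=o(n)$. The rate $n^{-1/2}$ is attained on some $\Ps$ if and only if $\tau\le2q\alpha$ or $M_F$ has a zero.
\item[(iii)] Let $\X$ be Gaussian in a separable Hilbert space, with covariance of infinite rank. Let $d$ be the norm distance and $n_1=0$. If $M_F$ has a zero, $n^{-1/2}$ is attained on $\Ps$ for large $s$. Otherwise $n^{-\theta}$ is a lower rate on every $\Ps$, for every $\theta>0$.
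\end{itemize}
\end{corollary}

\begin{remark}
Both alternatives are common. If $F$ is infinitely divisible, $M_F$ has no zero by the L\'evy--Khintchine formula. If such an $F$ is not normal, all its even cumulants are positive, so Corollary \ref{cor}(i) applies for every even $q$. If $F$ is sub-Gaussian and not normal, $M_F$ has order at most two and must have a zero by Hadamard's factorization theorem; see \citet{l70}. For $q=2$ the condition $\kappa_q(F)\ne0$ is automatic.
\end{remark}

\begin{remark}\label{idea}
The mechanism of Theorem \ref{lower} is as follows. Moving a $\delta$th convolution power of $\eta$ from $U$ into $X$ divides the slope by $1+\delta$ and leaves the law of $(W,Y)$ unchanged. This changes the moments of $U$, which (A3) forbids. But variation of $g$ on a scale finer than the sample can resolve looks like measurement error. Exchanging such variation, of amplitude $a$, with a part of $U$ restores $q$ moments if $\delta\lesssim a^q$. Only close pairs of curves and replicates can reveal the exchange.

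The argument needs $\varepsilon$ to be only conditionally centred, as in (\ref{model}). We make no claim for the smaller model with $\varepsilon$ independent of $X$, where non-normality itself can identify the slope \citep{r50}.
\end{remark}

\section{An example}\label{example}

Let $\X=\sum_{j=1}^{12}a_je_j$, with $e_j$ orthonormal in $L^2[0,1]$ and $a_j$ independent and uniform on $[0,1]$. With the $L^2$ distance, (A5) holds with $\tau=12$. Take $\alpha=1$, $F$ a centred Poisson law and $G$ normal. For large $s$ our results give the following rates.

\begin{center}
\begin{tabular}{ll}
\hline
Information available & Rate\\ \hline
$X$ observed & $n^{-1/2}$\\
Variance of $U$ known & $n^{-1/4}$\\
Four moments of $U$ known & $n^{-2/5}$\\
Five moments of $U$ known & no faster than $n^{-5/11}$\\
Six moments of $U$ known & $n^{-1/2}$\\
Variance known, $n_1$ units measured twice & $(n^{1/2}+n_1)^{-1/2}$\\ \hline
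\end{tabular}
\end{center}

\noindent The lower bounds without replicates persist if $\eta$ is known to be centred Poisson with unknown intensity. If $F$ is a centred binomial law instead, $M_F$ has zeros and $n^{-1/2}$ is attained in every row once $s$ is large enough.

\section{Concluding comments}\label{conclu}

On the classes studied here, a known error variance guarantees the error-free rate for $\tau\le4\alpha$. Beyond that range it does so, for non-normal $F$, exactly when $M_F$ has a complex zero. Without a zero, no fixed number of known moments suffices for all $\tau$, while two measurements per unit do.

For odd $q$ and $\tau>2q\alpha$ we have a lower bound but no matching estimator. Our estimators are not adaptive, and we have not derived their limit distributions. We have also treated only a scalar covariate. For a vector $\eta$ with dependent coordinates, the counterpart of the condition on zeros remains to be found.

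\appendix
\section{Appendix: Proofs}\label{app}

The letters $c$ and $C$ denote positive constants that do not depend on $n$, $n_1$, $h$, $a$, $\delta$ or the member of $\Ps$. We write $H^2(P,P')=\int(\sqrt{dP}-\sqrt{dP'})^2$ and use the following standard facts. The distance $H$ dominates total variation. Its square is at most $\min\{2,\chi^2\}$, is jointly convex, and is subadditive over products. Neither $H^2$ nor the $\chi^2$ divergence increases when the same Markov kernel is applied to both laws.

\subsection{Technical lemmas}

The first two lemmas are standard. Lemmas \ref{root}--\ref{field} are the tools for the lower bound, and the last two serve the upper bounds.

\begin{lemma}\label{moments}
Let $P$ be a law on $\mathbb R$ with infinite support and finite moments. For every sufficiently small $\theta\in\mathbb R^q$ there is a law $P_\theta$, with $|dP_\theta/dP-1|\le C|\theta|$, whose $j$th moment exceeds that of $P$ by $\theta_j$ for $1\le j\le q$.
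\end{lemma}

\begin{proof}
Take a bounded open interval $I$ containing $q+1$ support points. The Gram matrix of $1,x,\dots,x^q$ in $L^2(I,P)$ is invertible. Hence there are polynomials $e_l$ with $\int_Ix^je_l\,dP=1_{\{j=l\}}$ for $0\le j,l\le q$. Use the density $1+1_I\sum_{l=1}^q\theta_le_l$.
\end{proof}

\begin{lemma}\label{mix}
(cf.\ \citealp{cl11}) Let $A$ and $A'$ be centred and bounded by $b$, with $|\E A^j-\E A'^j|\le Kb^q$ for $j\le q$. Let $N$ be an independent standard normal variable. Then $H^2(A+N,A'+N)\le C(K)\,b^{2q}$.
\end{lemma}

\begin{proof}
We may assume $b\le1$. Then $\theta_j=\E A^j-\E A'^j$ satisfies $|\theta_j|\le\max\{K,2\}b^q$ for all $j$. The density of $A+N$ with respect to the law of $N$ is $\E e^{Ax-A^2/2}=\sum_j\E A^j\,\mathrm{He}_j(x)/j!$, where the $\mathrm{He}_j$ are the Hermite polynomials. It is at least $e^{-1/2}$ by Jensen's inequality. Orthogonality gives $\chi^2\le e^{1/2}\sum_j\theta_j^2/j!$.
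\end{proof}

\begin{lemma}\label{root}
Let a moment generating function $M$ be finite and free of zeros on the strip $|\Re z|<b_0\le\infty$. Write $M=e^\Lambda$, with $\Lambda$ analytic and $\Lambda(0)=0$, and put $M^\delta=e^{\delta\Lambda}$. Fix $\sigma>0$ and $0<b<b_0$. For $0<\delta\le1$ there is a real function $r_\delta$ such that
\[
\int e^{itx}r_\delta(x)\,dx=\big(M(it)^\delta-1\big)e^{-\sigma^2t^2/2},\qquad \int e^{b|x|}|r_\delta(x)|\,dx\le C\delta .
\]
\end{lemma}

\begin{proof}
Choose $b<b_1<b_2<b_0$. Since $|M(z)|\le M(\Re z)$, there is a constant $K$ such that $K-\Lambda$ has positive real part on $|\Re z|\le b_2$. By Carath\'eodory's inequality, an analytic $\Phi$ with positive real part on a disc of radius $\varrho$ satisfies $|\Phi'|\le2\Re\Phi/\varrho$ at the centre. Thus $|\Lambda'|\le C|K-\Lambda|$ on $|\Re z|\le b_1$. Gronwall's inequality along vertical lines gives $|\Lambda(z)|\le Ce^{C|\Im z|}$ there, and so
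\[
|M(z)^\delta-1|\le\delta|\Lambda(z)|\max\{1,e^{\Re\Lambda(z)}\}\le C\delta e^{C|\Im z|}.
\]
Define
\[
r_\delta(x)=\frac1{2\pi i}\int_{\Re z=0}e^{-zx}\big(M(z)^\delta-1\big)e^{\sigma^2z^2/2}\,dz,
\]
which is real by conjugate symmetry. The Gaussian factor allows us to move the line of integration to $\Re z=\pm b_1$. This gives $|r_\delta(x)|\le C\delta e^{-b_1|x|}$, and Fourier inversion completes the proof.
\end{proof}

For $0<v<1$, let $\nu$ be the convolution of $N(0,v^2)$ with the Laplace law of scale $v$. It is infinitely divisible, and $M_\nu(z)=e^{v^2z^2/2}/(1-v^2z^2)$.

\begin{lemma}\label{transfer}
Suppose that $M_F$ has no zero, and fix $v$. Let $\eta_F\sim F$ and $S,S',T^{(0)}\sim\nu$ be independent. Put $\eta^{(1)}=\eta_F+S$, $Y^{(1)}=\eta^{(1)}+2S'$ and $M=M_{\eta^{(1)}}$. For all small $\delta>0$ there are a pair $(\eta^{(0)},Y^{(0)})$ and a variable $T^{(1)}$ with the following properties.
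\begin{itemize}
\item[(a)] For imaginary $z$ and $w$,
\[
\E e^{z\eta^{(0)}+wY^{(0)}}=M(z)^\delta\,\E e^{z\eta^{(1)}+wY^{(1)}},\qquad \E e^{zT^{(1)}}=M(z)^\delta\,\E e^{zT^{(0)}}.
\]
\item[(b)] The $\chi^2$ divergences of $(\eta^{(0)},Y^{(0)})$ from $(\eta^{(1)},Y^{(1)})$, and of $T^{(1)}$ from $T^{(0)}$, are at most $C\delta^2$.
\item[(c)] $\E\eta^{(0)}=0$ and $\E(Y^{(0)}\mid\eta^{(0)})=\eta^{(0)}/(1+\delta)$.
\end{itemize}
\end{lemma}

\begin{proof}
Let $\varphi$ be the $N(0,v^2/2)$ density, and let $\star$ denote convolution in the first coordinate. The Laplace part of $(S,S+2S')$ has density
\[
p(x,y)=(8v^2)^{-1}\exp\{-|x|/v-|y-x|/(2v)\}.
\]
Its normal part has covariance $v^2\left(\begin{smallmatrix}1&1\\1&5\end{smallmatrix}\right)$, which dominates $\mathrm{diag}(v^2/2,0)$. Hence $(\eta^{(1)},Y^{(1)})$ has law $\pi*(\varphi\star p)$ for some probability $\pi$ on $\mathbb R^2$. With $b=3/(2v)$,
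\begin{equation}\label{loglip}
e^{-b|u|}p(x,y)\le p(x-u,y)\le e^{b|u|}p(x,y).
\end{equation}

Apply Lemma \ref{root} to $M_F$, with $\sigma^2=v^2/2$ and this $b$, and call the result $r^F_\delta$. By (\ref{loglip}), $\varphi\star p\ge cp$ and $|r^F_\delta\star p|\le C\delta p$. Also $\int r_\delta^F=0$. For small $\delta$, therefore,
\[
p_\delta=\nu^{*\delta}\star(\varphi+r_\delta^F)\star p
\]
is a probability density. Let $(\eta^{(0)},Y^{(0)})$ have law $\pi*p_\delta$. Since $M=M_FM_\nu$, the first identity in (a) holds.

Next apply Lemma \ref{root} to $M$, with $b_0=1/v$ and exponent $b/2<b_0$, and call the result $r_\delta$. Comparing Fourier transforms gives $p_\delta=(\varphi+r_\delta)\star p$. By (\ref{loglip}), $\|p(\cdot-u,\cdot)/\sqrt p\|_2\le e^{b|u|/2}$. Minkowski's inequality then yields
\[
\int\frac{(r_\delta\star p)^2}{\varphi\star p}\le C\Big(\int|r_\delta(u)|e^{b|u|/2}\,du\Big)^2\le C\delta^2 .
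\]
Convolution with $\pi$ preserves this bound. The variable $T^{(1)}$ is obtained by the same argument on the line, with $p$ the Laplace density of scale $v$ and $\pi=N(0,v^2/2)$. This proves (a) and (b).

By (b) and the Cauchy--Schwarz inequality, the new variables have all moments. Differentiating (a) gives, for imaginary $z$,
\[
\E\big(Y^{(0)}e^{z\eta^{(0)}}\big)=M(z)^\delta M'(z),\qquad \E\big(\eta^{(0)}e^{z\eta^{(0)}}\big)=(1+\delta)M(z)^\delta M'(z).
\]
Part (c) follows from $M'(0)=0$ and the uniqueness of Fourier transforms.
\end{proof}

\begin{lemma}\label{field}
Assume (A5). There is $p_0\in(0,1)$ such that, for $h\le1/12$, there are points $\chi_1,\dots,\chi_J$ and random functions $t_1,\dots,t_J:\SF\to[0,1]$ with the following properties.
\begin{itemize}
\item[(a)] Each $t_j$ is $(C/h)$-Lipschitz and vanishes outside $B(\chi_j,2h)$. At each point at most one $t_j$ is nonzero.
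\item[(b)] For every $\chi$, the sum $\sum_jt_j(\chi)$ is uniform on $(0,1)$ with probability $p_0$ and is zero otherwise.
\item[(c)] The vector $(t_j(\chi))_j$ is independent of the family $\{(t_j(\chi'))_j:d(\chi,\chi')>12h\}$.
\end{itemize}
\end{lemma}

\begin{proof}
Let $\{\chi_j\}$ be a maximal subset of $\SF$ with mutual distances greater than $h$. The balls $B(\chi_j,h/2)$ are disjoint. By (A5), the set is finite and at most $J_0=\lceil9^\tau C_0^2\rceil$ of its points lie within $4h$ of any point of $\SF$. Write $l\sim j$ if $l\neq j$ and $d(\chi_l,\chi_j)\le4h$, and let $d_j<J_0$ be the number of such $l$.

Take independent variables $A_j$, $A_j'$ and $u_j$, where $A_j$ is Bernoulli$(1/2)$, $A_j'$ is Bernoulli$(2^{d_j+1-J_0})$ and $u_j$ is uniform on $(0,1)$. Put
\[
I_j=A_jA_j'\prod_{l\sim j}(1-A_l).
\]
Then $P(I_j=1)=p_0:=2^{-J_0}$ for every $j$, and the balls $B(\chi_j,2h)$ with $I_j=1$ are disjoint. For $x\ge0$ define
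\[
b_j(\chi)=\min\{1,(2-d(\chi,\chi_j)/h)_+\},\qquad \Sigma_\chi(x)=\sum_l(b_l(\chi)-x)_+,
\]
and set
\[
t_j(\chi)=I_j\,\Big(1-\Sigma_\chi\big((b_j(\chi)-u_j)_+\big)\Big)_+ .
\]
By maximality, some $b_l(\chi)$ equals $1$. Hence $\Sigma_\chi$ decreases strictly and continuously on $[0,1]$, from $\Sigma_\chi(0)\ge1$ to $0$. In particular, $t_j(\chi)=0$ when $b_j(\chi)=0$. Moreover,
\[
|\Sigma_\chi(x)-\Sigma_{\chi'}(x')|\le2J_0\{d(\chi,\chi')/h+|x-x'|\},
\]
so $t_j$ is $(4J_0/h)$-Lipschitz. This proves (a).

For $0\le y<1$, let $x\in[0,1)$ solve $\Sigma_\chi(x)=1-y$. Then $t_j(\chi)>y$ if and only if $I_j=1$ and $u_j<b_j(\chi)-x$. These events are disjoint, so
\[
P\Big(\sum_jt_j(\chi)>y\Big)=p_0\sum_j(b_j(\chi)-x)_+=p_0(1-y),
\]
which is (b). Finally, $(t_j(\chi))_j$ depends only on the variables $(A_l,A_l',u_l)$ with $d(\chi,\chi_l)\le6h$. This gives (c).
\end{proof}

\begin{lemma}\label{blocks}
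The number of blocks satisfies the following bounds.
\begin{itemize}
\item[(a)] Under (A5), if $C_1n^{-1/\tau}\le h\le1$, then $n_0\ge n/6$.
\item[(b)] Under (A5), if $\ell=2$, $nh^\tau\to0$ and $n^2h^\tau\to\infty$, then $P(n_0\ge cn^2h^\tau)\to1$.
\item[(c)] For any $\mu$, if $\ell=2$ and $h$ is fixed, then $P(n_0\ge n/4)\to1$.
\end{itemize}
\end{lemma}

\begin{proof}
A set of diameter at most $h$ contains at most $\ell-1$ unused units. Under (A5), take the Voronoi cells of a maximal set with mutual distances greater than $h/2$. They have diameter at most $h$ and probabilities between $C_0^{-1}(h/4)^\tau$ and $C_0(h/2)^\tau$.

In (a) there are at most $n/4$ cells, so at least $n/2$ units are used.

In (b), the number of cells holding two or more units has mean at least $cn^2h^\tau$. Its variance is at most its mean, because increasing functions of different multinomial counts are negatively correlated \citep{jp83}. Each such cell contains a used unit, so Chebyshev's inequality gives the claim.

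In (c), separability provides finitely many disjoint sets of diameter at most $h$ and total probability at least $3/4$. The law of large numbers concludes the proof.
\end{proof}

Let $\E^*$ denote expectation given all the curves, and define
\[
Q_V(z)=\frac{\sum_b\E^*(\widetilde V_be^{z\widetilde W_b})}{\sum_b\E^*e^{z\widetilde W_b}},\qquad
\Psi_V(z)=\prod_lM_V(c_lz),\qquad
\Delta_f(z)=\frac{\sum_b\widetilde f_be^{z\widetilde g_b}}{\sum_be^{z\widetilde g_b}},
\]
where $\widetilde f_b$ is the contrast of $f(\X)$.

\begin{lemma}\label{identity}
On $\Ps$ we have, as meromorphic functions on $|z|<s/2$,
\begin{equation}\label{Q}
Q_Y=\beta\frac{\Psi_\eta'}{\Psi_\eta}+\Delta_{m+\beta g},\qquad
Q_{W'}=\frac{\Psi_\eta'}{\Psi_\eta}+\Delta_g,\qquad
Q_W=\frac{\Psi_\eta'}{\Psi_\eta}+\frac{\Psi_U'}{\Psi_U}+\Delta_g.
\end{equation}
On the disc $|z|\le(8Lh^\alpha)^{-1}$ we have $|n_0^{-1}\sum_be^{z\widetilde g_b}|\ge1/2$, and $\Delta_g$ and $\Delta_{m+\beta g}$ are analytic and bounded by $Ch^\alpha$. Moreover, for fixed $j$ with $\sum_lc_l^j\ne0$, the differences
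\[
\widehat K_j(Y)-\beta\kappa_j(\eta),\qquad \widehat K_j(W')-\kappa_j(\eta),\qquad \widehat K_j(W)-\kappa_j(\eta)-\kappa_j(U)
\]
are $O_P(h^{j\alpha}+n_0^{-1/2})$, uniformly over $\Ps$ and conditionally on any curves with $n_0\ge1$. All this also holds with $U=U'=0$.
\end{lemma}

\begin{proof}
Put $f=m+\beta g$. Then $\widetilde W_b=\widetilde g_b+\widetilde\eta_b+\widetilde U_b$ and $\widetilde Y_b=\widetilde f_b+\beta\widetilde\eta_b+\widetilde\varepsilon_b$. By (\ref{model}) and (A1), $\widetilde\varepsilon_b$ and $\widetilde U_b'$ are centred given all the $(X_i,\X_i,U_i)$. Therefore
\[
\E^*e^{z\widetilde W_b}=e^{z\widetilde g_b}\Psi_\eta\Psi_U,\qquad
\E^*(\widetilde Y_be^{z\widetilde W_b})=e^{z\widetilde g_b}(\beta\Psi_\eta'+\widetilde f_b\Psi_\eta)\Psi_U .
\]
This gives the first identity in (\ref{Q}), and the other two follow in the same way.

By (A2), $|\widetilde g_b|\le2Lh^\alpha$ and $|\widetilde f_b|\le Ch^\alpha$. On the stated disc, $|e^{z\widetilde g_b}-1|\le e^{1/4}-1<1/2$, which proves the second assertion. By Cauchy's estimate, the $(j-1)$th derivatives of $\Delta_g$ and $\Delta_f$ at $0$ are $O(h^{j\alpha})$. That of $\Psi_V'/\Psi_V$ equals $\kappa_j(V)\sum_lc_l^j$.

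Finally, $\widehat Q_V^{(j-1)}(0)$ is a fixed polynomial in the block averages of $\widetilde W_b^{\,r}$ and $\widetilde V_b\widetilde W_b^{\,r}$, $r<j$. The same polynomial in their conditional means is $Q_V^{(j-1)}(0)$. The blocks are conditionally independent, and the summands have bounded conditional second moments by (A1), (A2) and (A4). Chebyshev's inequality gives the term $n_0^{-1/2}$.
\end{proof}

\subsection{Proof of Theorem \ref{lower}}

We use the method of two fuzzy hypotheses \citep[Chapter 2]{t09}. Suppose that two priors on $\Ps$ have constant slopes that differ by at least $2r$, and that the resulting laws of the data are within total variation $1/2$. Then every estimator errs by at least $r$, with probability at least $1/4$, under some member of $\Ps$.

If $\gamma=1$, take $m=g=0$, independent $\eta\sim F$, $U\sim G$ and $\varepsilon\sim N(0,1/2)$, and $\beta\in\{0,2cn^{-1/2}\}$. Even with $X$ observed, the Kullback--Leibler divergence is $4c^2\kappa_2(F)$. Pinsker's inequality settles this case.

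Now let $\tau>2q\alpha$, and put
\[
h=n^{-2/(2q\alpha+\tau)},\qquad a=\lambda_2\,\rho_n^{1/q},\qquad \delta=\lambda_1a^q .
\]
The constants $v,\lambda_1,\lambda_2\in(0,1)$ will be chosen small, in this order. Note that
\begin{equation}\label{scales}
n^2h^\tau=n^\gamma,\qquad nh^\tau\le1,\qquad a\le\lambda_2h^\alpha .
\end{equation}

\medskip\noindent\textit{Step 1: two random functions.}
Take the variables of Lemma \ref{transfer} and the functions of Lemma \ref{field}. Let $t$ have the law in Lemma \ref{field}(b), and let $Z^{(0)}$ be independent of $t$ and uniform on $[-1,1]$. We claim that there is $Z^{(1)}\in[-1,1]$, independent of $t$, such that the variables $\zeta^{(\iota)}=aZ^{(\iota)}t$, $\iota=0,1$, satisfy
\begin{equation}\label{cum}
\kappa_j(\zeta^{(1)})=\kappa_j(\zeta^{(0)})+\delta\kappa_j(\eta^{(1)}),\qquad 1\le j\le q.
\end{equation}
Indeed, (\ref{cum}) asks for a change of $\lambda_1a^{q-j}\kappa_j(\eta^{(1)})$ in the $j$th cumulant of $Zt$. The $j$th moment is a polynomial in the first $j$ cumulants, and $\E(Zt)^j=\E Z^j\,p_0/(j+1)$. So (\ref{cum}) prescribes moments for $Z^{(1)}$ that satisfy
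\begin{equation}\label{mom}
|\E(Z^{(1)})^j-\E(Z^{(0)})^j|\le C\lambda_1a^{q-j},\qquad 1\le j\le q.
\end{equation}
For small $\lambda_1$, Lemma \ref{moments} provides such a variable. It is centred, by (\ref{cum}) with $j=1$.

Let $Z_j^{(\iota)}$ be iid copies of $Z^{(\iota)}$, independent of $(t_j)$, and put
\[
\xi^{(\iota)}(\chi)=a\sum_jZ_j^{(\iota)}t_j(\chi).
\]
By Lemma \ref{field}, $\xi^{(\iota)}(\chi)$ has the law of $\zeta^{(\iota)}$ at every $\chi$. It is independent of the values of $\xi^{(\iota)}$ at distance greater than $12h$ from $\chi$. Moreover, $|\xi^{(\iota)}|\le a$ and, by (\ref{scales}),
\begin{equation}\label{holder}
|\xi^{(\iota)}(\chi)-\xi^{(\iota)}(\chi')|\le Ca\min\{1,d(\chi,\chi')/h\}\le C\lambda_2\,d(\chi,\chi')^\alpha .
\end{equation}

\medskip\noindent\textit{Step 2: two priors on $\Ps$.}
Put $\beta^{(0)}=1/(1+\delta)$ and $\beta^{(1)}=1$. Under prior $\iota$, draw $\xi^{(\iota)}$ and set
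\[
\beta=\beta^{(\iota)},\qquad g=\xi^{(\iota)},\qquad m=-\beta^{(\iota)}\xi^{(\iota)} .
\]
Let $(\eta,\varepsilon)$ be independent of $\X$ and distributed as $(\eta^{(\iota)},Y^{(\iota)}-\beta^{(\iota)}\eta^{(\iota)})$. Then $(\eta,Y)$ is distributed as $(\eta^{(\iota)},Y^{(\iota)})$. The condition $\E(\varepsilon\mid X,\X)=0$ is clear for $\iota=1$, and follows from Lemma \ref{transfer}(c) for $\iota=0$. The measurement error is a sum of independent terms,
\begin{equation}\label{U}
U=U^*+vN+T^{(\iota)}+\zeta^{(1-\iota)},
\end{equation}
where $N$ is standard normal and $U^*$ is chosen as follows.

By Lemma \ref{transfer}(a), $\kappa_j(T^{(1)})=\kappa_j(T^{(0)})+\delta\kappa_j(\eta^{(1)})$. Together with (\ref{cum}), this shows that the first $q$ cumulants of $vN+T^{(\iota)}+\zeta^{(1-\iota)}$ do not depend on $\iota$. Taking $\iota=0$, we see that they are $O(v^2+a^2)$, with a constant free of $v$. Lemma \ref{moments} thus gives one law for $U^*$, with density $1+O(v^2+a^2)$ with respect to $G$, such that (A3) holds under both priors.

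Take $v<1/(2s)$. By Lemma \ref{transfer}(b) and the Cauchy--Schwarz inequality, as $n\to\infty$ we have $M_\eta\to M_FM_\nu$ and $M_{T^{(\iota)}}\to M_\nu$ uniformly on $|z|\le s$, and $\E\varepsilon^4\to\E(2S')^4$. Hence the two distances in (A4) are $O(v^2)+o(1)$, and $\E\varepsilon^4=O(v^4)+o(1)$, where the $O$ constants are free of $v$. Fix $v$ so small that (A1) and (A4) hold for large $n$. For small $\lambda_2$, (\ref{holder}) gives (A2). Both priors are then carried by $\Ps$.

\medskip\noindent\textit{Step 3: decomposition of the data.}
Index the $n+n_1$ measurements by $e$, and let $\X_e$ be the curve of the unit measured. Each measurement has its own copy of the terms in (\ref{U}). Under either prior, the data are the same function of four independent collections:
\begin{enumerate}
\item the variables $U^*_e$;
\item the pairs $(\eta_i+T_i,Y_i)$ of the units measured once;
\item the vectors $(\eta_i,Y_i,T_i,T_i')$ of the units measured twice;
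\item the curves and the variables $O_e=\xi^{(\iota)}(\X_e)+\zeta_e^{(1-\iota)}+vN_e$.
\end{enumerate}
The law of the first collection does not depend on $\iota$. By Lemma \ref{transfer}(a), neither does that of the second. By Lemma \ref{transfer}(b), the third contributes at most $Cn_1\delta^2$ to the squared Hellinger distance.

\medskip\noindent\textit{Step 4: the fourth collection.}
Condition on the curves. Let $D_e$ be the number of measurements $e'\neq e$ with $d(\X_e,\X_{e'})\le12h$. If $D_e=0$, then $O_e$ is independent of the remaining variables. Under both priors it has the law of the independent sum $\zeta^{(0)}+\zeta^{(1)}+vN$. We may therefore keep only the set $\mathcal I=\{e:D_e\ge1\}$. We pass from $\iota=0$ to $\iota=1$ in two moves.

First replace $\zeta_e^{(1)}$ by $\zeta_e^{(0)}$ for $e\in\mathcal I$. By (\ref{mom}) and Lemma \ref{mix} with $b=a/v$, the squared Hellinger distance of this move is at most $C|\mathcal I|a^{2q}$.

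Then replace $Z_j^{(0)}$ by $Z_j^{(1)}$. To bound the distance we may remove the common terms $\zeta_e^{(0)}$ and condition on $(t_j)$. The sets $\mathcal I_j=\{e\in\mathcal I:t_j(\X_e)>0\}$ are disjoint and carry independent observations, while the other measurements are pure noise. If $k_j=|\mathcal I_j|\ge1$, a sufficient statistic for $Z_j$ is distributed as
\[
(aw_j/v)Z_j+N,\qquad w_j^2=\sum_{e\in\mathcal I_j}t_j(\X_e)^2\le k_j .
\]
By (\ref{mom}), the $r$th moments of the two signals differ by at most $Ca^q(w_j/v)^r\le C(a\sqrt{k_j}/v)^q$ for $r\le q$. Lemma \ref{mix} bounds the squared distance of this move by $Ca^{2q}\sum_jk_j^q$.

Since $k_j\le1+D_e\le2D_e$ for $e\in\mathcal I_j$, both $|\mathcal I|$ and $\sum_jk_j^q$ are at most $C\sum_eD_e^{q-1}$. Let $B_e$ count the other units within $12h$ of $\X_e$. Then $D_e\le2B_e$ if the unit of $e$ is measured once, and $D_e\le2B_e+1$ otherwise. Given $\X_e$, the variable $B_e$ is binomial with mean at most $Cnh^\tau\le C$, so $\E B_e^{q-1}\le Cnh^\tau$. Consequently
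\[
\E\sum_eD_e^{q-1}\le C(n^2h^\tau+n_1)=C\rho_n^{-2}.
\]

\medskip\noindent\textit{Step 5: conclusion.}
By Steps 3 and 4, the squared Hellinger distance between the two laws of the data is at most
\[
Cn_1\delta^2+Ca^{2q}\rho_n^{-2}\le C\lambda_2^{2q},
\]
with $C$ free of $\lambda_2$. For small $\lambda_2$ this is at most $1/4$. The slopes differ by at least $\delta/2=\lambda_1\lambda_2^q\rho_n/2$, so $\rho_n$ is a lower rate.

Finally, let $F$ be infinitely divisible and $n_1=0$. In Lemma \ref{transfer} omit $S$, take an independent $V\sim F^{*\delta}$, and set
\[
(\eta^{(0)},Y^{(0)})=(\eta^{(1)}+V,Y^{(1)}),\qquad T^{(1)}=T^{(0)}+V .
\]
Only the laws of these objects enter the construction. Property (a) is immediate and (c) follows from it as before. The limits in Step 2 hold because $M_V\to1$ locally uniformly. The only other use of (b) was for the third collection, which is now empty. The law of $\eta$ is $F$ or $F^{*(1+\delta)}$, as required. \hfill$\Box$

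\subsection{Proof of Theorem \ref{upper}}

By (A4) and Cauchy's estimates, $\sup_{\Ps}|\kappa_j(\eta)-\kappa_j(F)|\to0$ as $s\to\infty$. Thus, if $\kappa_j(F)\ne0$, then $|\kappa_j(\eta)|$ is bounded away from zero on $\Ps$ for large $s$.

\medskip\noindent\textit{Proof of (i).}
We have $h^{q\alpha}=O(n^{-\gamma/2})$. Also $n_0\ge cn^\gamma$ with probability tending to one, by Lemma \ref{blocks}(a) if $\tau\le2q\alpha$ and by Lemma \ref{blocks}(b) otherwise. Since $\kappa_q(U)=\kappa_q(G)$ is known, Lemma \ref{identity} gives the result.

\medskip\noindent\textit{Proof of (ii).}
By Marcinkiewicz's theorem \citep{l70}, the exponential of a polynomial of degree greater than two is not a characteristic function. Hence $F$ has infinitely many nonzero cumulants, and $j$ exists. We have $h^{j\alpha}=O(n_1^{-1/2})$, and $n_0\ge n_1/6$ by Lemma \ref{blocks}(a). Lemma \ref{identity} gives both claims.

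\medskip\noindent\textit{Proof of (iii).}
Take $s>8R$ so large that $2/s$ is below the minima of $|M_F|$ and $|M_G|$ on $|z|=R$. By Rouch\'e's theorem, $M_\eta$ has $N_R$ zeros in $|z|<R$. Hence $\Psi_\eta(z)=M_\eta(z)M_\eta(-z)$ has $2N_R$ zeros there. By the choice of $h$, the function $\Delta_{m+\beta g}$ is analytic on the closed disc. The argument principle and (\ref{Q}) give
\[
\frac1{4\pi iN_R}\oint_{|z|=R}Q_Y(z)\,dz=\beta .
\]
Divide the numerators and denominators of $\widehat Q_Y$ and $Q_Y$ by $n_0$. On $|z|=R$, the numerator of $Q_Y$ is bounded, and its denominator $\Psi_\eta\Psi_U\,n_0^{-1}\sum_be^{z\widetilde g_b}$ is bounded away from zero.

Let $\Theta$ be the difference of the two numerators, or of the two denominators. Since $s>8R$, the quantities $\E^*\widetilde Y_b^4$ and $\E^*e^{8R|\widetilde W_b|}$ are bounded. Hence $\E^*|\Theta(z)|^2\le C/n_0$ on $|z|=2R$. By Cauchy's formula, $\sup_{|z|=R}|\Theta|$ is at most twice the average of $|\Theta|$ on $|z|=2R$. Therefore $\sup_{|z|=R}|\widehat Q_Y-Q_Y|=O_P(n_0^{-1/2})$ uniformly over $\Ps$. Lemma \ref{blocks}(c) completes the proof. \hfill$\Box$

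\subsection{Proof of Corollary \ref{cor}}

For (i), combine Theorem \ref{lower} with Theorem \ref{upper}, using $\widehat\beta_{\rm CfA}$ when $n_1\le n^\gamma$ and $\widehat\beta_{\rm REP}$ otherwise.

In (ii), sufficiency is Theorem \ref{upper}(i) and (iii). If $\tau>2q\alpha$ and $M_F$ has no zero, then $\sqrt n\rho_n\to\infty$, and Theorem \ref{lower} excludes the rate $n^{-1/2}$.

The first claim of (iii) is Theorem \ref{upper}(iii). For the second, choose an integer $\tau>2q\alpha$ with $\gamma/2\le\theta$. Map a curve to its first $\tau$ standardized principal component scores, and apply the standard normal distribution function to each. This map $\Pi$ is Lipschitz, and $\Pi(\X)$ is uniform on $[0,1]^\tau$, a law that satisfies (A5). Repeat the proof of Theorem \ref{lower} with the functions $\xi^{(\iota)}\circ\Pi$, decreasing $\lambda_2$ so that (A2) holds. Given the curves, the law of the remaining data depends on them only through the $\Pi(\X_i)$, so the Hellinger bounds are unchanged. Thus $n^{-\gamma/2}$ is a lower rate, and so is the smaller sequence $n^{-\theta}$. \hfill$\Box$

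\end{document}
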